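\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\F}{\mathbb F}
\newcommand{\N}{\mathcal N}
\newcommand{\ra}{\rangle}

\title{Quantum versus Classical Learnability\\ from a Corrupted Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Servedio and Gortler proved that a concept class over $\{0,1\}^n$ which can be
learned exactly with $Q$ quantum membership queries can be learned with
$O(nQ^3)$ classical ones. Their theorem and its later refinements assume that
the oracle is always right. We remove this assumption. If a $Q$-query quantum
learner withstands $e$ adversarial, persistent errors, then a randomized
classical learner withstands the same $e$ errors with $O(nQ^3)$ queries, even
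when $e$ is exponential in $n$. The bound is optimal up to a constant factor, so
the $\log Q$ saving known for correct oracles is impossible in general.
Polynomial equivalence holds more broadly whenever the errors are limited by
polynomially many linear budgets of polynomial bit length. It fails for every
superpolynomial number of budgets.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

In Angluin's model of exact learning \cite{Ang88}, an algorithm identifies an
unknown member of a class $C$ of Boolean functions on $\{0,1\}^n$ by asking for
its values. Servedio and Gortler \cite{SG} showed that polynomially many quantum
queries suffice for this task only if polynomially many classical queries do.
Their argument turns $Q$ quantum queries into $O(nQ^3)$ deterministic ones.
Arunachalam, Chakraborty, Lee, Paraashar and de Wolf \cite{ACL} obtained
$O(nQ^3/\log Q)$ for randomized learners, and Arunachalam, Gilani and Mande
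\cite{AGM} recently showed that both bounds are tight. The largest possible
quantum advantage is therefore known when the oracle computes the target
perfectly.

Suppose instead that an adversary changes up to $e$ entries of the truth table
before learning begins. These are the malicious membership queries of Angluin,
Kri\c{k}is, Sloan and Tur\'an \cite{AKST}. In coding terms, the learner has to
decode the code $C$ from oracle access to a received word. Repeating a query does
not help, in contrast with the bounded-error oracles of \cite{AIK}. Quantum
algorithms are known to save queries when decoding particular codes \cite{AC,KY}.
Can the saving ever be superpolynomial?

The existing simulations do not decide this. They pay for the logarithm of the
number of possible oracles. Without errors this logarithm is $O(nQ)$, because the
quantum learner identifies the whole oracle. With errors it is at least $e$,
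which may be a constant fraction of $2^n$, and the learner recovers only a small
part of the information in the oracle. That is the usual setting for exponential
quantum speedups. We show that none occurs here.

\subsection{The results}

Let $R_e(C)$ and $Q_e(C)$ be the randomized and quantum query complexities of
learning $C$ exactly from an oracle with at most $e$ errors.

\begin{theorem}\label{thm:lies}
For every class $C$ over $\{0,1\}^n$ and every $e\ge0$ for which $Q_e(C)$ is
finite,
\[
R_e(C)=O\bigl(n\,Q_e(C)^3\bigr).
\]
The implied constant is absolute.
\end{theorem}

The same $e$ appears on both sides, so the classical learner gives up none of the
error tolerance. Taking $e=0$ gives the equivalence theorem of \cite{SG}.

Theorem \ref{thm:lies} is a case of a more general result. In an
\emph{$(m,B)$-error model} $W$, the errors must respect $m$ budgets, each at most
$B$. Each budget charges its own nonnegative integer price for an error at each
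point, and the prices may depend on the target. This covers adversarial noise
measured under a nonuniform distribution, one-sided errors, and regions in which
the oracle may answer arbitrarily.

\begin{theorem}\label{thm:main}
Let $W$ be an $(m,B)$-error model for a class $C$ over $\{0,1\}^n$, and suppose
that $Q=Q_W(C)$ is finite. Then
\[
R_W(C)=O\Bigl(Q^2\bigl(\log|C|+m\log(2m)\log(2B)\bigr)\Bigr),
\qquad \log|C|=O(nQ).
\]
Hence, if $m$ and $\log B$ are polynomial in $n$, then polynomially many quantum
queries suffice to learn $C$ under $W$ if and only if polynomially many classical
queries do.
\end{theorem}

At $e=0$ the bound of \cite{ACL} is smaller than that of Theorem \ref{thm:lies}
by a factor of $\log Q$. Our next result shows that this factor cannot be saved
once errors are allowed.

\begin{theorem}\label{thm:tight}
For every sufficiently large integer $q$ and every $n\ge50\log q$, there are a
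class $C$ over $\{0,1\}^n$ and an integer $e$ with $Q_e(C)=\Theta(q)$ and
$R_e(C)=\Theta(nq^3)$.
\end{theorem}

The restriction to polynomially many budgets is also necessary.

\begin{theorem}\label{thm:many}
Let $k\ge1$, $n\ge2k+2$ and $m=2^{3k}+1$. There are a class $C$ over $\{0,1\}^n$
and an $(m,1)$-error model $W$ with $Q_W(C)\le6$ and $R_W(C)=\Omega(m^{1/6})$.
\end{theorem}

The idea behind Theorem \ref{thm:main} is that a quantum learner cannot rely on
correlations among the errors. It must also succeed when the errors are redrawn
independently, provided that the new errors fit the budgets. Against independent
errors, a hybrid argument limits its advantage. The difficulty is that
independent errors can overshoot a budget. We construct a potential function such
that either some classical query lowers the potential, or the overshoot can be
removed by a change too small for the quantum learner to notice. As in \cite{SG},
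the simulation bounds queries and not running time.

\subsection{Organization}

Section \ref{sec:prelim} defines the models. Section \ref{sec:upper} proves
Theorems \ref{thm:lies} and \ref{thm:main}, and extends them to list decoding and
to random persistent noise. Section \ref{sec:lower} proves Theorems
\ref{thm:tight} and \ref{thm:many}. Two elementary calculations are left to the
appendices.

\section{Preliminaries}\label{sec:prelim}

Write $X=\{0,1\}^n$ and $N=2^n$, with $n\ge1$. A \emph{concept} is a function
$c:X\to\{0,1\}$, and $C$ is always a set of at least two concepts. We write
$\log$ for the binary logarithm. Entropy $H$ and mutual information $I$ use
natural logarithms.

\subsection{Exact Learning from a Corrupted Oracle}

Let $m,B\ge1$ be integers. An \emph{$(m,B)$-error model} $W$ specifies, for every
$c\in C$ and $r\in\{1,\dots,m\}$, prices $w_{c,r}:X\to\{0,1,2,\dots\}$ and an
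integer budget $0\le B_{c,r}\le B$. For $f:X\to\{0,1\}$, the pair $(c,f)$ is
\emph{admissible} if
\[
\sum_{x:\,f(x)\ne c(x)}w_{c,r}(x)\le B_{c,r}\qquad\text{for }r=1,\dots,m.
\]
A learner knows $C$ and $W$ and has oracle access to $f$. For every admissible
pair $(c,f)$, it must output $c$ with probability at least $2/3$. The least
worst-case number of queries is $R_W(C)$ for randomized classical learners and
$Q_W(C)$ for quantum learners. Both are finite exactly when no $f$ is admissible
with two different concepts, and $Q_W(C)\le R_W(C)$.

A single budget $e$ with all prices equal to $1$ gives $R_e$ and $Q_e$. A price
of $0$ leaves a point unconstrained by that budget, and a price above the budget
forbids an error there. If a distribution on $X$ has probabilities that are
multiples of $2^{-b}$, then a bound on the error rate under it is a
$(1,2^b)$-error model.

We use the minimax principle \cite{Yao} in the following form. If for every
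distribution on admissible pairs some $D$-query classical algorithm has average
success probability at least $p$, then one randomized $D$-query algorithm has
success probability at least $p$ on every admissible pair.

\subsection{Quantum Computation}

A \emph{$T$-query network} alternates fixed unitaries with $T$ applications of
the gate $|x,b\ra\mapsto|x,b\oplus f(x)\ra$, and ends with a measurement in the
computational basis. If two unit vectors are at Euclidean distance $\epsilon$,
the probabilities they give to any measurement event differ by at most
$\epsilon$.

The next fact is the counting bound of \cite{FGGS,SG}, in a form that allows
lists.

\begin{fact}\label{fact:size}
Suppose a $T$-query network outputs a list of at most $L$ concepts. If for each
$c\in C$ there is an oracle on which the list contains $c$ with probability at
least $p>0$, then $|C|\le(L/p)(N+1)^T$.
\end{fact}

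\begin{proof}
The final amplitudes are multilinear polynomials of degree at most $T$ in the
values of the oracle \cite{BBC}. All final states therefore lie in one subspace
of dimension at most $(N+1)^T$. Let $\Pi$ project onto this subspace, and let
$\Pi_c$ project onto the outcomes whose list contains $c$. Since
$\sum_c\Pi_c\preceq L\cdot\mathrm{Id}$, we get
$p|C|\le\sum_c\mathrm{tr}(\Pi\,\Pi_c)\le L\,\mathrm{tr}\,\Pi$.
\end{proof}

\subsection{Hellinger Distance}

For $a,b\in[0,1]$ define $h(a,b)\ge0$ by
\[
h(a,b)^2=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2 .
\]
This is a metric, and $h(1-a,1-b)=h(a,b)$. By Jensen's inequality, the relative
entropy between coins of biases $a$ and $b$ is at least
$-2\ln(1-h(a,b)^2/2)\ge h(a,b)^2$. So for a random concept $c$ and a jointly
distributed bit $Z$,
\begin{equation}\label{eq:info}
\E_c\,h\bigl(\Pr[Z=1\mid c],\,\Pr[Z=1]\bigr)^2\le I(c;Z).
\end{equation}
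For $y\in[0,1]^X$, let $P_y$ be the distribution on functions $f$ whose values are
independent, with $\Pr[f(x)=1]=y_x$.

\section{Exact Learning from Corrupted Quantum Queries}\label{sec:upper}

\subsection{Oracles with Independent Entries}

We start with a version of the hybrid argument of Bennett et al.\ \cite{BBBV} for
product distributions. For identically distributed entries, bounds in terms of
Hellinger distance are due to Belovs \cite{Bel} and to Beckmann and Majenz
\cite{BM}. The proof keeps the oracle in superposition, as in \cite{Amb,Zha}. It
will matter that $\rho$ below does not depend on $y$.

\begin{lemma}\label{lem:hybrid}
Let $\N$ be a network with $T\ge1$ queries, and let $z\in[0,1]^X$. There is a
probability distribution $\rho$ on $X$ such that, for every $y\in[0,1]^X$ and
every set $G$ of outputs,
\[
\Bigl|\Pr_{f\sim P_y}[\N^f\in G]-\Pr_{f\sim P_z}[\N^f\in G]\Bigr|
\le2T\Bigl(\sum_x\rho(x)\,h(y_x,z_x)^2\Bigr)^{1/2}.
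\]
\end{lemma}

\begin{proof}
Add a table register with one qubit for each $x\in X$, and let $O$ map
$|x,b\ra|f\ra$ to $|x,b\oplus f(x)\ra|f\ra$. Let $A(a)$ be the real rotation
taking $|0\ra$ to $\sqrt{1-a}\,|0\ra+\sqrt a\,|1\ra$. Then
$\|A(a)-A(b)\|=h(a,b)$. Put $A_y=\bigotimes_xA(y_x)$.

Running $\N$ with the gate $O$ and initial table $A_y|0^N\ra$ gives the output
distribution of $\N^f$ for $f\sim P_y$. The operator $A_y$ commutes with the fixed
unitaries and with the final measurement. We may therefore start the table in
$|0^N\ra$ and use the gate $O_y=A_y^\dagger OA_y$ instead.

This gate is block diagonal with respect to the query $x$. Its $x$-th block is a
controlled NOT conjugated by $A(y_x)$. Hence the $x$-th block of $O_y-O_z$ has norm
at most $2h(y_x,z_x)$.

Let $|\phi_t\ra$ be the state before query $t$ in the run with $O_z$, and let
$\rho_t(x)$ be the probability that its query register holds $x$. Changing the
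gates one at a time shows that the two final states are at distance at most
\[
\sum_{t=1}^T\bigl\|(O_y-O_z)|\phi_t\ra\bigr\|
\le2\sum_{t=1}^T\Bigl(\sum_x\rho_t(x)h(y_x,z_x)^2\Bigr)^{1/2}.
\]
Take $\rho=\frac1T\sum_t\rho_t$ and apply Cauchy--Schwarz.
\end{proof}

\subsection{Independent Errors within the Budgets}\label{sec:round}

Suppose that error probabilities $a_x$ meet every budget in expectation. We want
to lower them so that independent errors meet every budget with high probability.
Randomized rounding \cite{RT} does this by scaling all the probabilities by one
factor. Here we need the change at each point to be controlled by the variance at
that point, because variance is what a classical query removes.

Let $\psi(t)=\min(t,t^2)$ for $t\ge0$, and note that $\psi(2t)\le4\psi(t)$. The
following inequality for a single coin is proved in Appendix \ref{app:coin}.

\begin{lemma}\label{lem:coin}
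For every $a\in[0,1]$ and $t\ge0$ there is $a'\in[0,a]$ such that a bit $Z$ of
mean $a'$ satisfies
\[
\ln\E\exp\bigl(t(Z-a)\bigr)\le-\psi(t)\,a(1-a),
\qquad h(a,a')^2\le128\,\psi(t)\,a(1-a).
\]
\end{lemma}

Fix an $(m,B)$-error model and $0<\delta\le1/3$. Set
\[
\ell=\ln(m/\delta),\qquad J=\lceil\log B\rceil,\qquad
\lambda_j=\ell\,2^{-j}\quad(0\le j\le J).
\]
For $c\in C$ and $a\in[0,1]^X$, measure the fluctuation of budget $r$ at scale $j$
by
\[
V_{r,j}(c,a)=\sum_x\psi\bigl(\lambda_jw_{c,r}(x)\bigr)\,a_x(1-a_x).
\]
Call $(r,j)$ \emph{active} for $(c,a)$ if $V_{r,j}(c,a)\le4\ell$. The contribution
of a point $x$ to the active sums is
\[
d_x(c,a)=\sum_{(r,j)\text{ active}}\psi\bigl(\lambda_jw_{c,r}(x)\bigr)\,a_x(1-a_x).
\]

\begin{lemma}\label{lem:round}
Suppose that $\sum_xw_{c,r}(x)a_x\le B_{c,r}$ for every $r$. Then there is
$a'\in[0,1]^X$ with the following properties.
\begin{enumerate}
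\item For every $x$, $h(a_x,a'_x)^2\le128\,d_x(c,a)$.
\item If $f$ is obtained by flipping each value $c(x)$ independently with
probability $a'_x$, then $(c,f)$ is admissible with probability at least
$1-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r$. Since $\psi(t)\le t$, we have $V_{r,J}\le\lambda_JB\le\ell$, so $(r,J)$ is
active. Let $j=j(r)$ be the least index for which $(r,j)$ is active. If $j=0$ then
$\lambda_j=\ell$. If $j>0$ then $V_{r,j}\ge V_{r,j-1}/4>\ell$. In both cases
\begin{equation}\label{eq:scale}
\lambda_j+V_{r,j}\ge\ell .
\end{equation}
Let $a^{(r)}_x$ be the value given by Lemma \ref{lem:coin} for $a_x$ and
$t=\lambda_jw_{c,r}(x)$. Define $a'_x=\min_ra_x^{(r)}$. Property 1 holds because
$a'_x$ equals one of the $a_x^{(r)}$ and each pair $(r,j(r))$ is active.

For property 2, fix $r$ and $j=j(r)$ again. Let $S$ be the total price of the
flipped points under $w_{c,r}$, and let $\mu=\sum_xw_{c,r}(x)a_x\le B_{c,r}$.
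Lowering the flip probabilities from $a^{(r)}$ to $a'$ can only lower
$\E\exp(\lambda_jS)$. So independence and Lemma \ref{lem:coin} give
\[
\E\exp\bigl(\lambda_j(S-\mu)\bigr)\le\exp(-V_{r,j}).
\]
Both $S$ and $B_{c,r}$ are integers, so $S>B_{c,r}$ implies $S-\mu\ge1$. By
Markov's inequality and \eqref{eq:scale},
\[
\Pr[S>B_{c,r}]\le\exp(-\lambda_j-V_{r,j})\le\delta/m.
\]
A union bound over $r$ completes the proof.
\end{proof}

\subsection{A Potential Function for Classical Queries}

Let $\pi$ be any distribution on admissible pairs $(c,f)$. For each concept $c$ of
positive probability, put $a^c_x=\Pr_\pi[f(x)\ne c(x)\mid c]$. Define
\[
\Phi(\pi)=H(c)+\E_c\sum_{r=1}^m\sum_{j=0}^J\min\bigl(V_{r,j}(c,a^c),\,4\ell\bigr).
\]
The entropy term is the measure of progress used for correct oracles in
\cite{ACL}. The second term is a truncated conditional variance. The use of
conditional variance as a potential is familiar from correlation rounding
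\cite{BRS}. We have
\[
0\le\Phi(\pi)\le\Lambda,\qquad\text{where }\Lambda=\ln|C|+4m(J+1)\ell .
\]
The \emph{gain} of a point $x$ is the expected decrease of the potential when
$\pi$ is conditioned on the answer at $x$:
\[
\Gamma_x(\pi)=\Phi(\pi)-\E_{f(x)}\Phi\bigl(\pi\mid f(x)\bigr).
\]

\begin{lemma}\label{lem:gain}
For every $x$, $\ \Gamma_x(\pi)\ge I(c;f(x))+\E_c\,d_x(c,a^c)$.
\end{lemma}

\begin{proof}
The entropy term decreases in expectation by $I(c;f(x))$. The expected new value
of the second term is an average over the pair $(c,f(x))$. We fix $c$ and average
over $f(x)$ given $c$.

For every point $u$ we have $a^c_u(1-a^c_u)=\mathrm{Var}(f(u)\mid c)$. By the law
of total variance, conditioning also on $f(x)$ does not increase this quantity in
expectation. For $u=x$ it becomes zero. Fix $(r,j)$, write $V=V_{r,j}(c,a^c)$, and
let $V'$ be its value after the conditioning. Then
\[
\E[V'\mid c]\le V-\theta,\qquad\text{where }
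\theta=\psi\bigl(\lambda_jw_{c,r}(x)\bigr)\,a^c_x(1-a^c_x).
\]
It follows that $\E[\min(V',4\ell)\mid c]\le\min(V-\theta,4\ell)$. The right side
is always at most $\min(V,4\ell)$, and it equals $\min(V,4\ell)-\theta$ when
$(r,j)$ is active. Sum over $(r,j)$ and average over $c$.
\end{proof}

The two terms in Lemma \ref{lem:gain} pay for two changes of oracle distribution:
removing the overshoot, and forgetting the target. When all gains are small, the
quantum network can thus be run on a table that the classical learner makes up.

We state this for a general goal. Attach to each $c$ a set $G_c$ of acceptable
outputs, and say that an algorithm \emph{succeeds} if its output lies in $G_c$.

\begin{lemma}\label{lem:stall}
Suppose a network $\N$ with $T\ge1$ queries succeeds with probability at least $p$
on every admissible pair. Suppose also that $\Gamma_x(\pi)\le\eta$ for all $x$, and
let $z_x=\Pr_\pi[f(x)=1]$. If $c$ is drawn from $\pi$ and $f^*$ is drawn
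independently from $P_z$, then
\[
\Pr[\N^{f^*}\in G_c]\ge p-\delta-32T\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Since $\pi$ is supported on admissible pairs, each $a^c$ satisfies the hypothesis
of Lemma \ref{lem:round}. Let $P_{\tilde y^c}$ be the distribution of the corrupted
function which that lemma supplies. Then
\[
\Pr_{f\sim P_{\tilde y^c}}[\N^f\in G_c]\ge p-\delta .
\]
Let $y^c_x=\Pr_\pi[f(x)=1\mid c]$. Complementing both arguments does not change
$h$, so $h(\tilde y^c_x,y^c_x)^2\le128\,d_x(c,a^c)$. By the triangle inequality,
\eqref{eq:info} and Lemma \ref{lem:gain}, every $x$ satisfies
\[
\E_c\,h(\tilde y^c_x,z_x)^2\le256\E_c\,d_x(c,a^c)+2I(c;f(x))\le256\,\eta .
\]
Apply Lemma \ref{lem:hybrid} with $y=\tilde y^c$ and $G=G_c$. The distribution
$\rho$ is the same for all $c$. By concavity of the square root, replacing
$P_{\tilde y^c}$ with $P_z$ lowers the average success probability by at most
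\[
2T\Bigl(\sum_x\rho(x)\E_c\,h(\tilde y^c_x,z_x)^2\Bigr)^{1/2}\le32T\sqrt\eta .
\qedhere
\]
\end{proof}

\subsection{Quantum and Classical Learning Remain Equivalent}

\begin{theorem}\label{thm:sim}
Suppose a network $\N$ with $T\ge1$ queries succeeds with probability at least $p$
on every admissible pair. Then a randomized classical algorithm with at most
$1024\,T^2\Lambda/\delta^3$ queries succeeds with probability at least $p-3\delta$
on every admissible pair.
\end{theorem}

\begin{proof}
By the minimax principle it suffices to succeed on average under an arbitrary
known distribution on admissible pairs. Put $\eta=(\delta/(32T))^2$. The algorithm
maintains the distribution $\pi$ conditioned on the answers so far.
\begin{enumerate}
\item While some $x$ has $\Gamma_x(\pi)>\eta$, query the first such $x$ and update
$\pi$.
\item Let $z_x=\Pr_\pi[f(x)=1]$. Draw $f^*\sim P_z$, and return a sample from the
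output distribution of $\N^{f^*}$.
\end{enumerate}
Step 2 makes no queries. A point already queried has gain zero, so step 1 is a
finite decision tree. At each leaf, Lemma \ref{lem:stall} shows that the
conditional success probability is at least $p-2\delta$.

The potential at the root minus the expected potential at a leaf equals the sum of
the gains at the internal nodes, each weighted by the probability of reaching it.
Each of these gains exceeds $\eta$, so the expected number of queries is at most
$\Lambda/\eta$. Abort whenever more than $\Lambda/(\eta\delta)$ queries would be
made. By Markov's inequality this costs at most $\delta$ in success probability.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:lies} and \ref{thm:main}]
Since $|C|\ge2$ we have $Q\ge1$. A plurality vote over a constant number of runs
gives a network with $T=O(Q)$ queries that outputs $c$ with probability at least
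$9/10$ on every admissible pair. Apply Theorem \ref{thm:sim} with $G_c=\{c\}$ and
$\delta=1/15$. The classical learner succeeds with probability at least $7/10$,
and
\[
\Lambda=O\bigl(\log|C|+m\log(2m)\log(2B)\bigr).
\]
Every pair $(c,c)$ is admissible, so Fact \ref{fact:size} gives $\log|C|=O(nQ)$.
This proves Theorem \ref{thm:main}. For Theorem \ref{thm:lies}, finiteness of
$Q_e(C)$ forces $e<N$, so we may take $m=1$ and $B=N$.
\end{proof}

\subsection{Discussion}

Two earlier results apply to parts of this problem. Aaronson and Ben-David
\cite{ABD} proved $R(F)=O(Q(F)^2(1+\log\min_b|F^{-1}(b)|))$ for every nonconstant
partial Boolean function $F$. For two concepts and $e$ errors, that logarithm is
at least $e$, whereas Theorem \ref{thm:main} depends only on $\log e$. Aaronson and
Ambainis \cite{AA} proved $R(F)=O(Q(F)^2)$ for symmetric partial Boolean functions.
This handles two concepts with unit prices, but a general class has no such
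symmetry.

Unlike the simulation in \cite{SG}, ours has to be randomized. If $C$ consists of
the two constant functions, $n\ge2$ and $e=N/4$, then one random query suffices. A
deterministic learner needs more than $N/2$ queries, since $N/4$ zeros and $N/4$
ones are consistent with both targets.

The theorem also applies to an error rate $\nu>0$ under a distribution $\mathcal D$
with arbitrary real probabilities. Use the prices
$\lceil N^2\mathcal D(x)/\nu\rceil$ and the budget $N^2$. Every admissible error
set has mass at most $\nu$, and every set of mass at most $(1-2^{-n})\nu$ is
admissible. So a $Q$-query quantum learner for rate $\nu$ yields an
$O(nQ^3)$-query classical learner for rate $(1-2^{-n})\nu$.

When $e$ is too large for unique identification, one can ask for a list.

\begin{observation}
Suppose $T\ge1$ quantum queries produce a list of at most $L$ concepts, in which
each concept within Hamming distance $e$ of the oracle appears with probability at
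least $9/10$. Then $O(nT^3+T^2\log L)$ classical queries do the same with
probability at least $2/3$, for the same $e$ and $L$.
\end{observation}

\begin{proof}
Let $G_c$ be the set of lists of size at most $L$ that contain $c$. Apply Theorem
\ref{thm:sim} with $m=1$, $B=N$ and $\delta=1/15$, and bound $|C|$ by Fact
\ref{fact:size}.
\end{proof}

Random persistent errors are easier, because they are independent to begin with.

\begin{observation}
For each $c\in C$ fix $y^c\in[0,1]^X$, and let the oracle for target $c$ be drawn
once from $P_{y^c}$. Suppose a network with $T\ge1$ queries identifies each target
with probability at least $p\ge1/2$, averaged over this draw. Then
$O(nT^3/\delta^3)$ classical queries identify each target with probability at least
$p-2\delta$.
\end{observation}

\begin{proof}
Fix a prior on $C$. Run the algorithm of Theorem \ref{thm:sim} with the potential
$H(c)$ alone and with $\eta=(\delta/(2T))^2$. Given $c$ and a leaf, the oracle still
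has a product distribution. By \eqref{eq:info} and Lemma \ref{lem:hybrid}, step 2
loses at most $2T\sqrt\eta=\delta$ against the success probability of the network
conditioned on that leaf. These conditional probabilities average to at least $p$.
Aborting after $\ln|C|/(\eta\delta)$ queries loses at most another $\delta$. Now
apply Fact \ref{fact:size} and minimax over priors on $C$.
\end{proof}

\section{Limits of the Classical Simulation}\label{sec:lower}

\subsection{Hiding a Slope}

Both constructions use the hidden line problem of Arunachalam, Gilani and Mande
\cite{AGM}. In this section Boolean values are written as $\pm1$.

Let $\F$ be the field with $K=2^k$ elements, and let
$\chi(a)=(-1)^{\mathrm{Tr}(a)}$, where $\mathrm{Tr}$ is the trace to $\F_2$. For
$\varphi:\F^2\to\{\pm1\}$ put
\[
\hat\varphi(\alpha,\beta)=\E_{u,v}\,\varphi(u,v)\chi(\alpha u+\beta v).
\]
Fourier sampling \cite{BV} uses one quantum query and returns $(\alpha,\beta)$
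with probability $\hat\varphi(\alpha,\beta)^2$.

For $s\in\F$, the \emph{$s$-lines} are the $K$ sets $\{(u,v):u+sv=t\}$, $t\in\F$.
The characters with frequencies $(\alpha,\alpha s)$ form an orthonormal basis for
the functions that are constant on $s$-lines. Therefore
\begin{equation}\label{eq:lines}
\sum_\alpha\hat\varphi(\alpha,\alpha s)^2
=\E_t\Bigl(\E[\varphi(u,v)\mid u+sv=t]\Bigr)^2 .
\end{equation}

Our domains consist of the plane $\F^2$ and some \emph{side points}, each of which
has an \emph{address} in $\F$. We pad a domain to size $2^n$ with points at which
all concepts, and all oracles in our hard distributions, equal $+1$. The following
lemma is a form of the collision argument in \cite{AGM}.

\begin{lemma}\label{lem:slope}
Let $D$ be a positive integer with $D^2+1\le K/10$. Let $s$ be uniform in $\F$, and
let $f$ be a random oracle which, conditioned on $s$, has these properties:
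\begin{enumerate}
\item $f=+1$ at every side point whose address is not $s$;
\item any $j\le D$ plane points on distinct $s$-lines take any prescribed signs with
probability at least $0.9\cdot2^{-j}$.
\end{enumerate}
Then a classical algorithm with $D$ queries outputs $s$ with probability less than
$1/5$.
\end{lemma}

\begin{proof}
We may assume that the algorithm is a decision tree that repeats no query. Consider
an ideal run in which plane queries get independent uniform signs and all other
queries get $+1$. A leaf that can be reached in this run, and has $j$ plane queries
on its path, is reached with probability $2^{-j}$.

Call $s$ \emph{bad} for such a leaf if it is the output, if it is the address of a
queried side point, or if two queried plane points share an $s$-line. Two distinct
points share an $s$-line for at most one $s$. So at most
$1+D+\binom D2\le K/10$ values are bad. Conditioned on any other $s$, the real run
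reaches the leaf with probability at least $0.9\cdot2^{-j}$, and the output there is
wrong. Summing over leaves, the error probability is at least $0.9^2>4/5$.
\end{proof}

\subsection{The Cubic Bound is Tight}

We prove Theorem \ref{thm:tight}. As in \cite{AGM}, the slope is the address of a
cheat sheet \cite{ABK} that holds a Hadamard encoding of the rest of the target. In
\cite{AGM} each value on the plane is hidden in a search problem. We hide the values
under noise instead, and this gains the factor $\log q$. The quantum learner must
then work for every placement of the errors.

Set
\[
k=\lfloor(n-1)/6\rfloor,\qquad \gamma=1/q,\qquad D=\lfloor kq^3/2\rfloor,\qquad
e=\bigl\lfloor(\tfrac12-\tfrac\gamma4)K^2\bigr\rfloor .
\]
For large $q$ the assumption $n\ge50\log q$ gives $K\ge q^8$, and hence
$D^2+1\le K/10$. The next lemma is proved by a random choice in Appendix
\ref{app:family}.

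\begin{lemma}\label{lem:family}
For large $q$ there are functions $g_\omega:\F\to\{\pm1\}$, indexed by
$\omega\in\F^q$, such that:
\begin{enumerate}
\item $|\E_tg_\omega(t)|\le\gamma/4$ for every $\omega$;
\item $\E_\omega\prod_{t\in S}(1+\gamma\sigma_tg_\omega(t))\ge0.9$ for every
$S\subseteq\F$ with $|S|\le D$ and every $\sigma\in\{\pm1\}^S$.
\end{enumerate}
\end{lemma}

\paragraph{The class.}
There is a concept $c_{s,\omega}$ for each $s\in\F$ and $\omega\in\F^q$. On the
plane, $c_{s,\omega}(u,v)=g_\omega(u+sv)$. The side points are $K^3$ copies of each
triple $(a,i,t)\in\F\times\{0,\dots,q\}\times\F$, and $a$ is their address. On every
copy,
\[
c_{s,\omega}(a,i,t)=
\begin{cases}
+1&\text{if }a\ne s,\\
-1&\text{if }a=s,\ i=0,\\
\chi(\omega_it)&\text{if }a=s,\ i\ge1.
\end{cases}
\]
The side points determine $(s,\omega)$. The number of points is
$K^2+(q+1)K^5\le2K^6\le2^n$.

\paragraph{The quantum upper bound.}
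Let $f$ differ from $c_{s,\omega}$ in at most $e$ places, and let $\varphi$ be its
restriction to the plane. On the plane, the correlation of $\varphi$ with
$c_{s,\omega}$ is at least $1-2e/K^2\ge\gamma/2$. The Fourier coefficients of the
concept there are supported on the frequencies $(\alpha,\alpha s)$, and their
squares sum to $1$. By Lemma \ref{lem:family}(1), the frequency $(0,0)$ contributes
at most $\gamma/4$ to the correlation. Parseval's identity and Cauchy--Schwarz give
\[
\sum_{\alpha\ne0}\hat\varphi(\alpha,\alpha s)^2\ge\gamma^2/16 .
\]
So a Fourier sample has $\alpha\ne0$ and $\beta/\alpha=s$ with probability at least
$1/(16q^2)$.

Suppose first that all side points are correct. Then a query to
$(\beta/\alpha,0,0)$ recognizes such a sample. Amplitude amplification finds a
recognizable outcome of unknown probability $a>0$ with an expected $O(1/\sqrt a)$
uses of the sampler, its inverse and the test \cite{BHMT}. Thus $O(q)$ queries find
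$s$ with probability at least $0.9$. Fourier sampling the functions
$t\mapsto c_{s,\omega}(s,i,t)$ then gives $\omega_1,\dots,\omega_q$ with $q$ more
queries.

To handle errors at side points, make each side query with the copy index in uniform
superposition. In the run with correct side points, that register stays uniform and
unentangled. At most $e\le K^2$ of the $K^3$ copies of any triple are wrong in $f$.
So on each state of that run, the two oracle gates give results at distance at most
$2K^{-1/2}$. The final states are then at distance $O(q/\sqrt K)\le0.1$, and the
learner succeeds on $f$ with probability at least $0.8$. Hence $Q_e(C)=O(q)$.

\paragraph{The classical lower bound.}
Choose $s$ and $\omega$ uniformly. Flip each value on the plane independently with
probability $(1-\gamma)/2$, and leave the other points alone. Given $s$ and $\omega$,
the point $(u,v)$ shows the sign $\sigma$ with probability
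$(1+\gamma\sigma g_\omega(u+sv))/2$. By Lemma \ref{lem:family}(2), this oracle
satisfies the hypotheses of Lemma \ref{lem:slope}.

By Hoeffding's inequality, there are more than $e$ flips with probability at most
$\exp(-\gamma^2K^2/8)\le0.1$. A learner with $D$ queries would therefore find $s$ with
probability at least $0.9\cdot\frac23$, contrary to Lemma \ref{lem:slope}. So
$R_e(C)>D=\Omega(nq^3)$.

Combining the two bounds with Theorem \ref{thm:lies} gives $Q_e(C)=\Theta(q)$ and
$R_e(C)=\Theta(nq^3)$. This proves Theorem \ref{thm:tight}. \qed

\subsection{Many Budgets Break the Equivalence}

We prove Theorem \ref{thm:many}. The domain has two copies of the plane and one side
point for each address, so its size is $2K^2+K\le2^n$. For $s\in\F$, the concept
$c_s$ equals $\chi(s^2v)$ at the point $(u,v)$ of either plane. It equals $-1$ at the
side point $s$ and $+1$ at the other side points.

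When the target is $c_s$, there is one budget for each ordered pair $(P,P')$ of points
on a common $s$-line, with $P=P'$ allowed. It permits at most one error among $P$ in
the first plane and $P'$ in the second. One more budget, equal to $0$, forbids errors
outside the planes. This is a $(K^3+1,1)$-error model. Its effect is that every
$s$-line is free of errors in at least one of the two planes.

\paragraph{The quantum upper bound.}
Let $\varphi$ be the restriction of the oracle to a randomly chosen plane. The
function $\varphi(u,v)\chi(s^2v)$ equals $1$ on every error-free $s$-line, and on
average at least half of the $s$-lines are error-free. Apply \eqref{eq:lines} to this
function. Multiplication by $\chi(s^2v)$ shifts frequencies by $(0,s^2)$, so a Fourier
sample of $\varphi$ satisfies
\[
\beta=\alpha s+s^2
\]
with probability at least $1/2$. Given $(\alpha,\beta)$, this equation has at most two
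solutions $s$, and each can be tested with one side query. Two trials find $s$ with
probability at least $3/4$ and use at most six queries.

\paragraph{The classical lower bound.}
Choose $s$ and $g:\F\to\{\pm1\}$ uniformly. Let the oracle be $g(u+sv)\chi(s^2v)$ on
the first plane, the negative of this on the second, and correct elsewhere. Each
$s$-line is entirely correct in one plane, so the oracle is admissible. A query to the
second plane can be replaced by a query to the first. Given $s$, values on distinct
$s$-lines are independent and uniform. For $K\ge20$, Lemma \ref{lem:slope} therefore
applies with $D=\lfloor\sqrt{K/10-1}\rfloor$. Hence
$R_W(C)=\Omega(\sqrt K)=\Omega(m^{1/6})$, which proves Theorem \ref{thm:many}. \qed

\section{Conclusion and Future Directions}

The polynomial equivalence of quantum and classical exact learning survives any number
of adversarial errors, and in the range of Theorem \ref{thm:tight} the worst-case
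classical cost is $\Theta(nQ^3)$. Two quantitative questions remain. For constant $Q$
and $B$, the largest classical cost under $m$ budgets is at least of order $m^{1/6}$
and at most of order $n+m\log m$, and we do not know the right exponent of $m$. Also,
the factor $\log Q$ can be saved when $e=0$ but not in general. It would be
interesting to know how many errors it takes to lose it.

\appendix

\section{Proof of Lemma \ref{lem:coin}}\label{app:coin}

Write $v=a(1-a)$. If $v=0$ or $t=0$, take $a'=a$. Otherwise we take $a'=a-\Delta$, with
$\Delta$ chosen below, and write $M=\ln\E\exp(t(Z-a))$. The inequalities
$(\sqrt b-\sqrt{b'})^2\le(b-b')^2/b$ and $(\sqrt b-\sqrt{b'})^2\le|b-b'|$ give
\[
h(a,a')^2\le\min(\Delta^2/v,\ 2\Delta).
\]

\emph{Case $t\le1/4$.} Here $\psi(t)=t^2$. Let $\Delta=4tv\le a$. Then
$h(a,a')^2\le16t^2v$. We have $\mathrm{Var}\,Z\le a(1-a+\Delta)\le v+\Delta$. Since
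$\exp(u)\le1+u+u^2$ for $|u|\le1$,
\[
M=-t\Delta+\ln\E\exp\bigl(t(Z-a')\bigr)\le-t\Delta+t^2(v+\Delta)
\le-\tfrac34t\Delta+t^2v=-2t^2v .
\]

\emph{Case $t>1/4$.} Here $\psi(t)\le t\le4\psi(t)$. Let $\Delta=\min(a,16tv)$. Then
$h(a,a')^2\le32tv\le128\psi(t)v$, and it remains to show that $M\le-tv$.

If $\Delta=a$, then $Z=0$ and $M=-ta\le-tv$. Otherwise $16t(1-a)<1$, so $a>3/4$ and
$1-a\le2v$. Using $1-a'\ge\Delta=16tv$ and $1-\exp(-t)\ge1/5$, we get
\[
M=t(1-a)+\ln\Bigl(1-(1-a')\bigl(1-\exp(-t)\bigr)\Bigr)\le2tv-\tfrac{16}5tv\le-tv .
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:family}}\label{app:family}

Choose all the values $g_\omega(t)$ independently and uniformly. By Hoeffding's
inequality, property 1 fails with probability at most $2K^q\exp(-K/(32q^2))$. Since
$K\ge q^8$, this is less than $1/2$ for large $q$.

For property 2, fix $S$ and $\sigma$, and let
$Y_\omega=\prod_{t\in S}(1+\gamma\sigma_tg_\omega(t))$. These $K^q$ variables are
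independent and nonnegative, and they have mean $1$. Put $U=K^{3q/4}$. Their second
moments are
\[
(1+\gamma^2)^{|S|}\le\exp(\gamma^2D)\le\exp(kq/2)\le U .
\]
Since $\exp(-u)\le1-u+u^2/2$ for $u\ge0$, we have
$\E\exp(-\theta Y_\omega)\le\exp(-\theta+\theta^2U/2)$ for all $\theta\ge0$. Markov's
inequality with $\theta=1/(10U)$ gives
\[
\Pr\Bigl[\sum_\omega Y_\omega<0.9K^q\Bigr]
\le\exp\Bigl(-\frac{K^q}{200U}\Bigr)=\exp\bigl(-K^{q/4}/200\bigr).
\]
There are at most $3^K$ pairs $(S,\sigma)$. So for large $q$, property 2 also fails
with probability less than $1/2$, and some choice has both properties. \qed

\end{document}
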